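# Time-Optimal Distributed MST in the KT₁ Model with Õ(n^{1.49}) Messages, and an Ω̃(n^{5/4}) Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many messages are needed to construct a minimum spanning tree (MST) in the optimal time of $\tilde O(D+\sqrt n)$ rounds, in a synchronous CONGEST network of $n$ nodes and diameter $D$ whose nodes know the IDs of their neighbors (the $KT_1$ model). We present a randomized Monte Carlo algorithm that, with probability $1-o(1)$, constructs the MST in this time with $\tilde O(n^{1.49})$ messages. For general networks the best previous bound was $\tilde O(n^{3/2})$ [Ghaffari and Kuhn, DISC 2018; Gmyr and Pandurangan, DISC 2018].

We also prove that every time-optimal MST algorithm sends $\tilde\Omega(n^{5/4})$ messages on some network, even if it is randomized and computes arbitrarily with IDs. The message exponent of time-optimal MST in this model therefore lies strictly between $1$ and $3/2$.

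## 1 Introduction

Distributed MST construction requires $\tilde\Omega(D+\sqrt n)$ rounds [8]. If nodes start with no knowledge of their neighbors (the $KT_0$ model), it also requires $\Omega(m)$ messages, where $m$ is the number of edges [18]. Pandurangan, Robinson, and Scquizzato [21] showed that one algorithm can attain both bounds, a property they called *singular optimality*.

The message bound fails once nodes know their neighbors' IDs: King, Kutten, and Thorup [17] construct the MST with $\tilde O(n)$ messages, though in $\tilde O(n)$ rounds. This led [21] to ask whether $\tilde O(n)$ messages and $\tilde O(D+\sqrt n)$ rounds can be achieved together. The question is posed again in [9] and [16].

Ghaffari and Kuhn [12] and Gmyr and Pandurangan [13] achieved optimal time with $\tilde O(n^{3/2})$ messages. Fewer messages are known to suffice when $D$ is polynomially larger than $\sqrt n$ [13], or polynomially smaller [16]. Neither result gives a saving at $D\approx\sqrt n$. In this paper we improve the worst-case bounds from both sides.

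### 1.1 Model and Definitions

The network is a connected graph $G=(V,E)$ with distinct, polynomially bounded integer edge weights and hop diameter $D$. Nodes have distinct $O(\log n)$-bit IDs. Each node initially knows $n$, its ID, the IDs of its neighbors, and the weights of its edges. All nodes start together. In every round a node may send $O(\log n)$ bits to each neighbor.

In the MST problem each node must output its incident MST edges. In the broadcast problem each node must output a bit given to a source node. An MST algorithm is *time-optimal* if it takes $\tilde O(D+\sqrt n)$ rounds. The tilde hides factors polylogarithmic in $n$, logarithms are binary, and "w.h.p." means with probability $1-n^{-\Omega(1)}$.

### 1.2 Our Results

**Distributed MST Algorithm.** Our first result goes below $n^{3/2}$ messages for every diameter.

**Theorem 1.** *There is a Monte Carlo algorithm in the $KT_1$ CONGEST model, using private randomness, that with probability $1-o(1)$ computes the MST in $\tilde O(D+\sqrt n)$ rounds with $\tilde O(n^{1.49})$ messages.*

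**Lower Bound.** Our second result is a time-message tradeoff.

**Theorem 2.** *Let $\tau\ge1$ and $200\tau\le D\le n$. Suppose that on every $n$-node network of diameter at most $D$, with probability at least $2/3$, a $KT_1$ CONGEST algorithm solves MST (or broadcast) within $\tau D$ rounds and $M$ messages. Then, even with shared randomness,*
$$M+n=\Omega\Big(\frac{n^{3/2}}{\tau^{14}\sqrt D\,\log n}\Big).$$

Taking $D=\sqrt n$ shows that time-optimal MST algorithms need $\tilde\Omega(n^{5/4})$ messages, so the answer to the question of [21] is negative. It also shows that $\tilde O(n)$-message algorithms need $\tilde\Omega(n^{1/2+1/56})$ rounds on some network of diameter at most $\sqrt n$. Our two bounds do not meet.

| Reference | Time Complexity | Message Complexity |
|---|---|---|
| King et al. [17] | $\tilde O(n)$ | $\tilde O(n)$ |
| Pandurangan et al. [21], Elkin [10] | $\tilde O(D+\sqrt n)$ | $\tilde O(m)$ |
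| Ghaffari–Kuhn [12], Gmyr–Pandurangan [13] | $\tilde O(D+\sqrt n)$ | $\tilde O(n^{3/2})$ |
| Izumi et al. [16] (one point of a tradeoff) | $\tilde O(n^{1/6}D+\sqrt n)$ | $\tilde O(n^{4/3})$ |
| This paper, algorithm | $\tilde O(D+\sqrt n)$ | $\tilde O(n^{1.49})$ |
| This paper, lower bound | $\tilde O(D+\sqrt n)$ | $\tilde\Omega(n^{5/4})$ |

### 1.3 Other Related Work

**Message Complexity in $KT_1$.** Awerbuch et al. [3] proved an $\Omega(m)$ bound for comparison-based algorithms. Robinson [22] proved superlinear bounds for constructing sparse spanners. If messages may have unbounded size, then $\tilde O(D)$ rounds and $\tilde O(n)$ messages suffice for every global problem [9].

**Algorithmic Techniques.** We follow Izumi, Kitamura, and Masuzawa [16] in decomposing a sampled subgraph, discovering the entire boundary of most parts, and leaving a few parts open. Their running time pays for the diameter of the parts as a factor on $D$. We remove that factor by means of Lemma 1. The polynomial encoding in that lemma is inspired by work on simultaneous messages [4] and private information retrieval [23].

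**Lower Bound Techniques.** Layered graphs with hidden shortcuts appear in work on sketching spanners [11], and chaining small steps into a large one is the idea behind the gap-$\ell_\infty$ bound of [5]. The two-sided conditioning in Section 4.3 comes from direct sum proofs [6]. Lemma 12 adapts the de Finetti argument of Brandão and Harrow [7] and Nayak's bound on random access codes [20]. Quantum states occur only in the analysis; the algorithms are classical.

## 2 High-Level Overview

### 2.1 The Algorithm

It is enough to find a sparse spanning subgraph of diameter $\tilde O(D+\sqrt n)$. The difficult network is a long chain of dense layers of about $\sqrt n$ nodes each, with a few edges that skip many layers. We must find these edges, although no node knows the layers of its neighbors.

Ordinary graph sketches find an edge between a set and its complement. We need an edge between two prescribed sets, such as a layer and the layers far from it. If $x$ and $y$ are their indicator vectors, this calls for a sketch in which edge $(u,v)$ has coefficient $x_uy_v$. We show that, among $N$ nodes, $O(N^{0.92})$ bits of advice per node let the endpoints of every edge compute two bits that add up to $x_uy_v$. We then cut the network into parts of slightly more than $\sqrt n$ nodes and use this inside each part.

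### 2.2 The Lower Bound

We hide one shortcut in a gadget with $L$ levels. An extra edge between adjacent levels is invisible to a cheap algorithm, because many such edges are present at random. To extend this to the shortcut, we encode the algorithm's remaining uncertainty as a unit vector. Adding an edge acts on this vector by a product of two operators, one for each endpoint. An information argument shows that the two endpoints behave as if neither knew the other's level. A triangle inequality along the $L$ levels then shows that the shortcut is invisible too.

## 3 Description and Analysis of the Algorithm

Ignoring rounding, let
$$\theta=n^{1/100},\qquad \Delta=\sqrt n/\theta,\qquad N=\theta\sqrt n,\qquad K=\theta^2,\qquad b=\theta^3 .$$
Our message budget is $\tilde O(n\Delta)=\tilde O(n^{1.49})$. A node *marks* an edge by sending a message over it, and $F$ is the set of marked edges. Each of the four phases below is allotted a fixed number $\tilde O(\sqrt n)$ of rounds. We use three known tools.

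* **Sketches** [1, 17]. There is a random linear map from $\mathbb F_2^{\mathrm{poly}(n)}$ to $\mathrm{polylog}(n)$ bits, with a seed of $\mathrm{polylog}(n)$ bits, such that w.h.p. the image of a fixed vector either shows that it is zero or reveals a nonzero coordinate. Summing sketches of incidence vectors along a tree gives Procedure FindAny. It finds an edge leaving the tree's node set, within any edge set whose membership is known to the endpoints. It takes $\tilde O(\text{depth})$ rounds and $\tilde O(1)$ messages per tree node.
* **Leader election** [18]. In a connected graph with $m'$ edges and diameter $d$, a leader and a BFS tree can be found w.h.p. in $O(d)$ rounds with $\tilde O(m')$ messages.
* **Decomposition** [19]. In $O(\theta\log n)$ rounds a graph can be randomly partitioned so that w.h.p. each part is spanned by a rooted tree of depth $O(\theta\log n)$. Each ball of radius $r$ meets two or more parts with probability $O(r/\theta)$.

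### 3.1 Splitting a Product

**Lemma 1.** *Let $\ell=2^{15r}$. There are fixed Boolean functions $\mathsf{row}_{ij},\mathsf{col}_{ij}$, for $i,j\in[\ell]$, with the following property. For all $x,y\in\mathbb F_2^\ell$ there are strings $s_1,\dots,s_\ell,t_1,\dots,t_\ell$ of $O(\ell^{0.92})$ bits each such that, over $\mathbb F_2$,*
$$x_iy_j=\mathsf{row}_{ij}(s_i)+\mathsf{col}_{ij}(t_j)\qquad\text{for all }i,j.$$

*Proof.* Identify the column indices with the points $v\in\mathbb F_2^{15r}$, so that $y$ is a function on this space. Identify subsets of $[15r]$ with their indicator vectors. Split the row indices into as few groups of size at most $\binom{15r}{5r}$ as possible, and name the rows of each group by distinct $5r$-subsets $u$. For a group, put $f(v)=\sum_u x_u\prod_{i\in u}v_i$.

Define $\partial^Ag(v)=\sum_{B\subseteq A}g(v+B)$. Then $\partial^A\partial^{A'}=\partial^{A\cup A'}$ for disjoint sets, and $\partial^uf$ is the constant $x_u$. Fix $u$. For $A,I\subseteq u$ let
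$$\pi_A(v)=\partial^{u\setminus A}f(v)\cdot\partial^Ay(v),\qquad W_I(v)=\sum_{A\subseteq I}\pi_A(v).$$
Thus $\pi_\emptyset(v)=x_uy_v$.

Write $g=\partial^{u\setminus I}f$ and expand $W_I$. The term $g(v+B)y(v+B')$ occurs once for each $A$ with $B'\subseteq A\subseteq I\setminus B$. The number of such $A$ is odd exactly when $B'=I\setminus B$. Hence
$$W_I(v)=\sum_{B\subseteq I}g(v+B)\,y(v+I+B),$$
which does not depend on the coordinates of $v$ in $I$.

A multilinear polynomial of degree at most $r$ on $\mathbb F_2^u$ is determined by its values on any Hamming ball of radius $r$. Its value at $0$ is therefore a fixed linear combination, with coefficients $\lambda_I$, of its values at the points $I$ with $|I|\ge4r$. Apply this to monomials: the number $\kappa_A=\sum_{I\supseteq A}\lambda_I$ is $1$ for $A=\emptyset$ and $0$ for $1\le|A|\le r$. It follows that
$$x_uy_v=\sum_{|I|\ge4r}\lambda_IW_I(v)+\sum_{|A|>r}\kappa_A\pi_A(v).$$

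The first sum is a multilinear polynomial in $v$ whose monomials contain at most $r$ variables from $u$. The row string lists its coefficients. With $H$ the binary entropy, there are at most $2^{10r}\binom{5r}{\le r}\le\ell^{2/3+H(1/5)/3}\le\ell^{0.91}$ of them.

The second sum is determined by the values $\partial^Ay(v)$ for $|A|\le5r$ and $\partial^Bf(v)$ for $|B|<4r$. The column string lists these values, the latter for every group. There are $O(r\ell^{1-H(1/3)})$ groups, so its length is $O(\ell^{H(1/3)}+r\ell^{1-H(1/3)+H(4/15)})$. Both exponents are below $0.919$. ∎

### 3.2 Phase 1: Stars and Links

A node is *light* if its degree is at most $\Delta$, and *huge* if its degree exceeds $N$. Let $C$ be a large constant.

1. Every light node marks all its edges.
2. Every node becomes a *center* with probability $C\log n/\Delta$. Each node that is neither light nor a center probes $\Delta$ neighbors, joins a center among them, and marks that edge. A center and the nodes that joined it form a *star*.
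3. Every node becomes a *landmark* with probability $C\log n/N$. Landmarks mark all their edges.
4. Every node that is not huge marks each of its edges independently with probability $1/K$.

W.h.p. this costs $\tilde O(n\Delta)$ messages, and there are $\tilde O(\theta\sqrt n)$ stars and $\tilde O(\sqrt n/\theta)$ landmarks. Also w.h.p., every non-light node is in a star and every huge node is adjacent to a landmark. In particular, both ends of every unmarked edge lie in stars.

Two stars *touch* if an edge marked in Phase 1 joins them. They are *tied* if these edges contain a matching of size $b$. A star is *crowded* if it contains a huge node or touches more than $K$ stars. A *link* is a tie between two uncrowded stars.

To compute these relations, nodes exchange star IDs over marked edges. Each node then reports to its center whether it is huge, up to $K+1$ other stars to which it has marked edges, and up to $b$ marked edges to each. This tells the center whether its star is crowded. If it is not, the reports also determine its ties: in a matching of size $b$, an unreported edge can be exchanged for one of the $b$ reported edges at the same node. The cost is $O(|F|+nKb)$ messages and $O(Kb)$ rounds.

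A link provides $b$ edge-disjoint paths of length at most $3$ between two centers, and an edge serves at most $K$ links. So all links can simultaneously carry $b$ messages each in $O(K)$ rounds.

**Lemma 2.** *W.h.p., for every uncrowded star $S$, the edges of $G$ from $S$ to the other stars not tied to $S$ contain no matching of size $\nu=2K^2b$.*

*Proof.* Fix a star $S$ without huge nodes and a set $\mathcal T$ of at most $K$ stars. If the edges from $S$ to stars outside $\mathcal T\cup\{S\}$ contain a matching of size $\nu$, fix one. By a Chernoff bound, Step 4 marks at least $Kb$ of its edges except with probability $e^{-Kb/4}$. There are at most $n^{K+2}$ choices of $(S,\mathcal T)$, so w.h.p. this holds for all of them.

Now let $S$ be uncrowded and let $\mathcal T$ be the set of stars tied to it. The $Kb$ marked matching edges would lead to at most $K$ stars, so one of these would be tied to $S$. This is a contradiction. ∎

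### 3.3 Phase 2: Isolating Small Parts

Apply the decomposition to the graph whose vertices are the stars and whose edges are the links. We regard each part also as a set of nodes, spanned by a marked tree of depth $O(\theta\log n)$.

A star is a *boundary star* if it has a link to another part. It is *big* if it and its linked stars together contain more than $\sqrt n$ nodes. A part is *regular* if:

* (R1) none of its stars is crowded or touches a crowded star;
* (R2) it has at most $K$ stars and at most $N$ nodes;
* (R3) none of its boundary stars is big.

Each part tests these conditions by a convergecast. In a regular part $P$, the nodes of boundary stars first mark all their edges. Then $P$ repeats the following step for as long as FindAny returns an unmarked edge $uv$ with $u\in P$ and $v\notin P$. The edge is announced in $P$, node $u$ marks all its edges, and every node of $P$ adjacent to $v$ marks its edge to $v$. All parts perform these steps in lockstep.

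**Lemma 3.** *Phase 2 takes $\tilde O(\theta^{10})$ rounds. With probability $1-o(1)$ it sends $\tilde O(n\Delta)$ messages and marks every edge that leaves a regular part.*

*Proof.* Simulating the decomposition and testing regularity take $\tilde O(K\theta)$ rounds and $\tilde O(n)$ messages beyond one exchange over the marked edges. By (R1), every tie of a star in a regular part is a link.

Let $S$ be a boundary star of a regular part. By (R3), at most $|S|\sqrt n$ edges lead from $S$ to itself or to linked stars. By Lemma 2, its other unmarked edges have a vertex cover of size $2\nu$. Each cover node meets at most $N$ of them, since $S$ has no huge node and $|S|\le N$. A star is on the boundary with probability $O(1/\theta)$. So the expected cost of the boundary stars is $O(n^{3/2}/\theta)+\tilde O(\theta\sqrt n\cdot\nu N)=O(n\Delta)$. Markov's inequality with a factor $\log n$ gives the stated probability.

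The edges returned by FindAny in a part form a matching. Each leads from a non-boundary star to a star not tied to it. By Lemma 2 there are at most $K\nu=O(\theta^9)$ of them. A step takes $\tilde O(\theta)$ rounds and $\tilde O(N)$ messages, for a total of $\tilde O(\theta^{11}n)$ messages over all parts. ∎

Let $Z$ be the set of nodes in irregular parts. From now on, every unmarked edge lies inside a regular part or inside $Z$.

**Lemma 4.** *With probability $1-o(1)$ there is a set $A$ of $\tilde O(\sqrt n/\theta)$ nodes such that every node of $Z$ is within distance $\rho=O(\theta\log n)$ of $A$ in $(V,F)$.*

*Proof.* For violations of (R1), put all landmarks in $A$. Among the stars that touch more than $K$ stars, choose a maximal family whose sets of touched stars are disjoint, and add their centers. The family has $\tilde O(\theta\sqrt n/K)$ members. Every crowded star is now within constant distance of $A$.

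For (R2), add one node of each violating part. There are $\tilde O(\theta\sqrt n/K)+n/N$ such parts.

For (R3), fix before the decomposition a maximal family of big stars with disjoint closed neighborhoods in the link graph. It has at most $\sqrt n$ members, and every big star is within two links of one of them. Add the center of each member whose ball of radius $3$ meets several parts. In expectation this adds $O(\sqrt n/\theta)$ nodes, and it places every big boundary star within constant distance of $A$.

The claim follows from Markov's inequality and the depth of the parts. ∎

### 3.4 Phase 3: Finding Shortcuts with Procedure FindCross

In each regular part $P$, all centers first learn the member lists of all stars of $P$. Pipelining along the tree of links, in packets of $b$ IDs, takes $O(K(N/b+K))=O(\sqrt n)$ rounds and $O(K|P|)$ messages.

**Lemma 5.** *Let $X,Y\subseteq P$ be known to the centers of a regular part $P$. There is a procedure FindCross$(X,Y)$ that w.h.p. finds an unmarked edge from $X$ to $Y$ if one exists, in $\tilde O(N^{0.92})$ rounds with $\tilde O(|P|N^{0.92})$ messages.*

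*Proof.* Choose $\ell=2^{15r}$ with $4N\le\ell=O(N)$. The root of $P$ announces a pairwise independent hash function $h$ from IDs to $[\ell]$, and a sketch seed. Let $x_i=1$ if no node of $P\setminus X$ hashes to $i$, and $x_i=0$ otherwise. Define $y$ likewise from $P\setminus Y$. All centers compute the same strings from Lemma 1, and each center sends $s_{h(u)}$ and $t_{h(u)}$ directly to each node $u$ of its star.

Node $u$ forms a vector indexed by ordered pairs of IDs. For each unmarked edge $uv$, it puts $\mathsf{row}_{h(u)h(v)}(s_{h(u)})$ at $(u,v)$ and $\mathsf{col}_{h(v)h(u)}(t_{h(u)})$ at $(v,u)$. The sketches of these vectors are summed at the root.

No unmarked edge leaves $P$. So the sum of the vectors has entry $x_{h(u)}y_{h(v)}$ at each unmarked edge $(u,v)$ of $P$, and is zero elsewhere. Every nonzero entry is an edge from $X$ to $Y$. Conversely, such an edge has a nonzero entry unless an endpoint collides with another node of $P$, which has probability at most $1/2$. It suffices to repeat $O(\log n)$ times. ∎

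Each regular part now builds a greedy spanner [2] of its stars. It starts with an empty auxiliary graph on them, and treats each star $S$ in turn. Let $Y$ be the union of the stars at auxiliary distance more than $2\log n$ from $S$. If FindCross$(S,Y)$ returns an edge, that edge is marked, announced in $P$, and added to the auxiliary graph, and the call is repeated with the new $Y$. Otherwise the part moves to the next star.

**Lemma 6.** *Phase 3 takes $\tilde O(\sqrt n)$ rounds and $\tilde O(n\Delta)$ messages. Afterwards, w.h.p., the ends of every unmarked edge in a regular part are at distance $O(\log n)$ in $(V,F)$.*

*Proof.* The auxiliary graph has at most $K$ vertices and girth above $2\log n$, so it has $O(K)$ edges. Hence there are $O(K)$ calls. The bounds follow because $KN^{0.92}=n^{0.4892}\le\Delta$. At the end, every unmarked edge of the part joins stars at auxiliary distance at most $2\log n$, and stars have diameter at most $2$. ∎

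### 3.5 Phase 4: Connecting the Irregular Parts

Flooding over $F$ identifies the set $Z^+$ of nodes within distance $\rho$ of $Z$. Let $J$ be the graph of marked edges on $Z^+$. For $O(\log n)$ iterations, each component of $J$ builds a BFS tree and uses FindAny to mark an outgoing edge among the unmarked edges inside $Z$, if there is one.

**Lemma 7.** *With probability $1-o(1)$, Phase 4 takes $\tilde O(\sqrt n)$ rounds and $\tilde O(n\Delta)$ messages, and afterwards $(V,F)$ has diameter $\tilde O(D+\sqrt n)$.*

*Proof.* By Lemma 4, every node of $J$ is within distance $2\rho$ of $A$ inside $J$. A shortest path has at most $4\rho+1$ nodes within distance $2\rho$ of any one node. So at all times the diameters of the components of $J$ sum to at most $(4\rho+1)|A|=\tilde O(\sqrt n)$. This bounds the time of an iteration, whose message cost is $\tilde O(|F|+n)$. The number of components with an outgoing edge at least halves in each iteration. At the end, every unmarked edge inside $Z$ therefore has both ends in one component.

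Follow a shortest path of $G$. On entering a component of $J$, jump to the last node of the path in that component. All jumps together cost $\tilde O(\sqrt n)$ marked edges. Each remaining edge is marked or lies in a regular part, so it costs $O(\log n)$ by Lemma 6. ∎

### 3.6 Computing the MST

The last step is known [12, 13]. We recall the argument.

**Lemma 8.** *Given a rooted spanning tree of depth $d$, the MST can be computed w.h.p. in $\tilde O(d+\sqrt n)$ rounds with $\tilde O(n)$ messages.*

*Proof.* Let $k=d+\sqrt n$. Controlled-GHS produces $O(n/k)$ MST fragments of diameter $O(k)$ in $\tilde O(k)$ rounds. Apart from its searches for lightest outgoing edges, it sends $\tilde O(n)$ messages [10, 21]. We perform those searches with FindAny and binary search on the weight.

The root then carries out $O(\log n)$ Borůvka phases. In each step of a binary search it sends a seed and a threshold to every base fragment. It receives the sketch of that fragment's outgoing edges below the threshold, and adds the sketches belonging to the same merged fragment. A step takes $\tilde O(d+k+n/k)$ rounds and $\tilde O(n+dn/k)=\tilde O(n)$ messages. The $O(n/k)$ selected edges are finally routed to their endpoints along the tree, whose nodes can be addressed after an interval labeling; an endpoint is identified by including the labels in one more sketch step, with each node reporting its label for the selected edge of its own merged fragment. This costs no more than a step of the search. ∎

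*Proof of Theorem 1.* By Lemmas 2–7, with probability $1-o(1)$ the four phases stay within the claimed bounds, and $(V,F)$ has $\tilde O(n\Delta)$ edges and diameter $\tilde O(D+\sqrt n)$. Elect a leader in $(V,F)$, build a BFS tree there, and apply Lemma 8. ∎

## 4 A Time-Message Lower Bound

This section proves Theorem 2. Its notation is independent of Section 3.

### 4.1 The Lower Bound Graph

Let $L\ge12$ and $w\ge2$. A *gadget* has a path of *hubs* $h_1,\dots,h_L$, *pool nodes* $p_{a,j}$ for $a\in[L]$ and $j\in[w]$, and two sets $U,V$ of $3w$ *terminals* each. This is at most $2Lw$ nodes. The nodes $h_a$ and $p_{a,j}$ have *level* $a$. Pool nodes and terminals are called *inner* nodes, and each is adjacent to the hub of its level. Levels $a,b$ are *near* if $|a-b|\le1$.

The distribution $\mu$ makes the following choices uniformly and independently.

* The inner nodes receive a random permutation of a fixed set of IDs. The hubs have fixed IDs.
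* Each terminal $t$ receives a level $a_t\in[L]$ and a *row* $R_t\in\{0,1\}^w$. It is adjacent to $p_{a_t,j}$ if $R_t(j)=1$.
* Disjoint pairs $(u_i,v_i)\in U\times V$ and bits $x_i$ are chosen for $-w\le i\le w$. The edge $u_iv_i$ is present if $x_i=1$ and the levels of its ends are near.

Write $(u,v)=(u_0,v_0)$. Let $\mu^{ab}_x$ be the variant in which $a_u=a$, $a_v=b$, and $uv$ is an edge exactly if $x=1$. If $x=0$ or $a,b$ are near, this is $\mu$ conditioned on an event of probability $1/(2L^2)$. Under $\mu_1^{1L}$ we call $uv$ the *shortcut*.

The rest of the network is attached only to hubs. Ports are ordered by neighbor ID, and the weight of an edge at an inner node is a fixed function of its two IDs. Until Section 4.5, fix the rest of the network and all random bits of the algorithm.

**Transcripts.** Consider the first $T\le n^2$ rounds, and order the *slots* (round, sender ID, receiver ID) lexicographically. We record the first $Q$ messages that are sent or received by inner nodes. The *stop slot* is the slot of the $Q$-th such message, or the last slot if there are fewer.

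The *record* $s_t$ of an inner node $t$ consists of the stop slot and the recorded messages of $t$, with their slots. The *transcript* is $s=(s_t)_t$. With a prefix-free encoding of records, we always have
$$\sum_t|s_t|\le cw,\qquad\text{where } 1\le c=O\big((L+Q/w)\log n\big).$$

**Proposition 3.** *There is a constant $C$ such that, if $w\ge Cc^2L^{24}$, then under $\mu_1^{1L}$ a recorded message crosses the shortcut with probability at most $1/100$.*

For the proof, let $k=\lceil C_0cL^6\rceil$ for a large constant $C_0$, and let $\varepsilon=\sqrt{c/k}$. Choose $C$ so that $w\ge k^4/c^2$. Then $k\le w/8$, and $\sqrt{ck/w}$ and $k^{1/2}w^{-1/4}$ are at most $\varepsilon$. The constants hidden in $O(\cdot)$ below do not depend on $C_0$.

A set of IDs is *compatible* with $s_t$ if node $t$, given these neighbors and the incoming messages listed in $s_t$, sends exactly the listed outgoing messages up to the stop slot.

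**Lemma 9.** *Let $s,s'$ be transcripts of two gadgets with the same IDs and levels. If for every inner node $t$ some set is compatible with both $s_t$ and $s'_t$, then $s=s'$.*

*Proof.* Suppose the executions first differ in a slot that is no later than either stop slot. The sender has received the same messages in both. If it is not an inner node, it also has the same input. If it is, both records show what it would send with the common compatible set. In either case the slot cannot differ. So the executions agree up to the earlier stop slot, which is then the stop slot of both. ∎

In particular, if $s$ occurs for given IDs and levels, then a gadget with these IDs and levels produces $s$ exactly when every inner node's neighborhood is compatible with its record.

We will also use the following fact. Suppose $\mathbb E\,2^{F_\sigma}\le1$ for every word $\sigma$ of a prefix-free code, where $F_\sigma$ may take the value $-\infty$. Then every random word $S$ satisfies
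$$\mathbb E\,F_S\le\mathbb E\,|S|.\tag{1}$$
Indeed, $\mathbb E\,2^{F_S-|S|}\le\sum_\sigma2^{-|\sigma|}\le1$, and Jensen's inequality applies.

### 4.2 Part 1: The View of a Terminal

Choose disjoint $k$-sets $B,B'\subseteq[w]$ uniformly and independently of the gadget. The pool nodes with index in $B\cup B'$ form the *core*. Let $Y_t$ and $Z_t$ be the restrictions of $R_t$ to $B$ and $B'$. For a pair, write $Y_i=(Y_{u_i},Y_{v_i})$ and $Z_i=(Z_{u_i},Z_{v_i})$. Let $U^*\subseteq U$ and $V^*\subseteq V$ consist of the terminals outside the pairs $i\ne0$. Both sets have size $w$. Given $x_0=0$, the pair $(u,v)$ is uniform in $U^*\times V^*$ even when all other choices are fixed.

For a terminal $t$, let $S_t$ be the set of $(y,z)$ such that $t$ is compatible with $s_t$ when $(Y_t,Z_t)$ is replaced by $(y,z)$ and $t$ has no terminal neighbor. Define $S_t^e$ in the same way, with node $e$ as one additional neighbor. Put
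$$\mathcal S_0=S_u\times S_v,\qquad \mathcal S_1=S_u^v\times S_v^u .$$
We view all these sets as bipartite graphs between values $y$ and values $z$. Let $d_x(y)$ and $d_x(z)$ be the degrees in $\mathcal S_x$. Let $\lambda_x(z|y)$ and $\lambda_x(y|z)$ be the probabilities of stepping to a uniform neighbor, taken to be zero at isolated vertices.

For $p,q\ge0$ let $\delta(p,q)=1-\min(p,q)/\max(p,q)$, with $\delta(0,0)=0$. Then $\delta(pp',qq')\le\delta(p,q)+\delta(p',q')$.

**Lemma 10.** *We have $\mathbb E_\mu[\delta(d_0(Z_0),d_1(Z_0))\mid x_0=0]=O(\varepsilon)$, and the same holds for $Y_0$.*

*Proof.* Condition on $x_0=0$ throughout. The symmetry of the $2w+1$ pairs under $\mu$ gives $\mathbb E|s_u|\le c$. For a fixed record $\sigma$, let $\phi_\sigma(e)$ be $\delta$ of the degrees of $Z_u$ in $S_u$ and in $S_u^e$, computed with $\sigma$ in place of $s_u$. It depends on $e$ only through its ID. Degrees multiply in products, so by symmetry it suffices to show $\mathbb E\,\phi_{s_u}(v)=O(\varepsilon)$.

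We first treat pool nodes. Choose $j$ uniformly outside $B\cup B'$. Let $A_\sigma\subseteq\{0,1\}^{B\cup\{j\}}$ be the set of values of these entries of $R_u$ that make $u$ compatible with $\sigma$. Let $F_\sigma=k+1-\log|A_\sigma|$ if the true entries lie in $A_\sigma$, and $F_\sigma=-\infty$ otherwise. By (1), $\mathbb E F_{s_u}\le c$.

By subadditivity of entropy and Pinsker's inequality, the squared biases of the coordinates of a uniform element of $A_{s_u}$ sum to $O(F_{s_u})$. Given the gadget, $B'$, and $B\cup\{j\}$, the index $j$ is uniform in the last set. Its expected absolute bias is therefore $O(\varepsilon)$. If $R_u(j)=0$, then $\phi_{s_u}(p_{a_u,j})$ is at most twice this bias. Let $O$ be the set of non-core pool nodes of level $a_u$ that are not adjacent to $u$. We have shown
$$\mathbb E\,\frac1w\sum_{e\in O}\phi_{s_u}(e)=O(\varepsilon).$$

We now pass from $O$ to $V^*$. Let
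$$E_\sigma=\frac{|O|}w\operatorname*{avg}_{V^*}\phi_\sigma-\frac1w\sum_O\phi_\sigma=\frac{w+|O|}w\Big(\operatorname*{avg}_{V^*}\phi_\sigma-\operatorname*{avg}_{V^*\cup O}\phi_\sigma\Big).$$
Condition on everything except the assignment of IDs within $V^*\cup O$. Then $\phi_\sigma$ is a fixed function of the ID, with values in $[0,1]$. Hoeffding's bound for sampling without replacement [14] gives $\mathbb E\exp(\beta E_\sigma)\le\exp(\beta^2/2w)$. With $\beta=\sqrt{cw}$, (1) yields $\mathbb E E_{s_u}\le O(\sqrt{c/w})$. Finally, $|O|\ge w/4$ except with probability $O(1/w)$, and $v$ is uniform in $V^*$. ∎

### 4.3 Part 2: Edges Between Near Levels

Let $\Gamma$ consist of the IDs, the levels, $B$, $B'$, all row entries outside $B\cup B'$, and the pairs $(u_i,v_i)$ for $i\neq0$. Define
$$\Theta=\big(\Gamma,s,(Y_i)_{i<0},(Z_i)_{i>0}\big),\qquad \Xi=\big(\Theta,u,v,(Y_t)_{t\text{ unpaired}}\big).$$
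When $a,b$ are understood, $\mu_x(\Xi,y,z)$ denotes the probability mass function of $(\Xi,Y_0,Z_0)$ under $\mu_x^{ab}$. Marginals are written by dropping an argument.

**Lemma 11.** *There are numbers $\varepsilon_{ab}$ with $\sum_{a,b}\varepsilon_{ab}=O(L^2\varepsilon)$ such that the following hold, where $\approx$ means $\ell_1$ distance at most $\varepsilon_{ab}$.*

1. *If $x=0$ or $a,b$ are near, then $\mu_x(\Xi,y,z)\approx\mu_x(\Xi,y)\lambda_x(z|y)$ and $\mu_x(\Xi,y,z)\approx\mu_x(\Xi,z)\lambda_x(y|z)$.*
2. *If $a,b$ are near, then $\mu_0(\Xi,y)\approx\mu_1(\Xi,y)$ and $\mu_0(\Xi,z)\approx\mu_1(\Xi,z)$.*
3. *For all $a,b$, we have $\mathbb E_{\mu_0}\delta(d_0(z),d_1(z))\le\varepsilon_{ab}$.*

*Proof.* Work under $\mu$. Given $(\Gamma,u,v)$, the bits $x_i,Y_t,Z_t$ form a uniform point of a cube. For a transcript $s$ that occurs, let $\mathrm{Fib}(s)$ be the set of points producing $s$. Let $\mathrm{Box}(s)\supseteq\mathrm{Fib}(s)$ be the set of points at which all terminals are compatible with $s$. The uniform distribution $\Lambda$ on $\mathrm{Box}(s)$ is a product over the pairs and the unpaired terminals.

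The non-core pool nodes have fixed neighborhoods. So by Lemma 9, distinct transcripts with the same core records have disjoint boxes. Apply (1) with $F_\sigma=\log(|\mathrm{Box}(s)|/|\mathrm{Fib}(s)|)$ if the concatenated core records equal $\sigma$, and $F_\sigma=-\infty$ otherwise. Each pool node is in the core with probability $2k/w$, independently of the execution. Hence
$$\mathbb E\ \mathrm{KL}\big(\mu(\cdot\mid\Gamma,u,v,s)\,\big\|\,\Lambda\big)=\mathbb E\log\frac{|\mathrm{Box}(s)|}{|\mathrm{Fib}(s)|}\le2ck.$$

By the chain rule, the bound persists when both distributions are also conditioned on $(\Xi,Y_0)$. Under $\Lambda$, the $w+1$ variables $(x_i,Z_i)$ with $i\le0$ are then independent. Divergence from a product distribution is superadditive, and these $w+1$ indices play symmetric roles. So the conditional law of $(x_0,Z_0)$ given $(\Xi,Y_0)$ has expected divergence at most $2ck/w=O(\varepsilon^2)$ from its law under $\Lambda$. Using the indices $i\ge0$, the same is true of $(x_0,Y_0)$ given $(\Xi,Z_0)$.

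Split each divergence into the contribution of $x_0$ and the contribution of the other variable given $x_0$. The latter gives item 1 by Pinsker's inequality, since each event $(a_u,a_v,x_0)=(a,b,x)$ has probability $1/(2L^2)$. Item 3 is Lemma 10.

For item 2, let $q=\Pr[x_0=1\mid\Xi,z]$. For near levels, its value under $\Lambda$ is $q'=d_1(z)/(d_0(z)+d_1(z))$. The function $f(q)=\max\{0,1-q/(1-q)\}$ is $4$-Lipschitz, and $f(q')\le\delta(d_0(z),d_1(z))$. Therefore
$$\tfrac12\|\mu_0(\Xi,z)-\mu_1(\Xi,z)\|_1=\mathbb E_{\mu_0}f(q)\le\mathbb E_{\mu_0}\delta(d_0(z),d_1(z))+4\,\mathbb E_{\mu_0}|q-q'|.$$
Summed over near $a,b$, this is $O(L^2\varepsilon)$, by Lemma 10 and the divergence bound for $x_0$. The argument for $y$ is the same. ∎

We also need an exact formula that covers the shortcut. Let $W=U^*\cup V^*$. Given $\Theta$ and a value of $Y_W=(Y_t)_{t\in W}$, let $\alpha(Y_W)$ count the choices of $(x_i,Y_i)_{i>0}$ that make the pairs $i>0$ and the core nodes indexed by $B$ compatible with $s$. Given $\Xi$, we write this number as $\alpha(y)$, where $y$ is the value of $Y_0$.

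The other undetermined bits are $(x_i,Z_i)_{i<0}$ and the $Z_t$ of unpaired terminals. The conditions on them involve neither $y$ nor the edge $uv$. Counting completions with Lemma 9, we obtain for all $a,b,x$
$$\mu_x(\Xi,y,z)=\gamma(\Xi,z)\,\alpha(y)\,\mathbf 1[(y,z)\in\mathcal S_x],\tag{2}$$
where $\gamma$ does not depend on $x$.

### 4.4 Part 3: From Near Levels to Far Levels

We use Holevo's theorem [15]. If a quantum system is in state $\varrho_X$ for a classical random variable $X$, then every measurement outcome has mutual information at most $\mathsf S(\mathbb E\varrho_X)-\mathbb E\,\mathsf S(\varrho_X)$ with $X$. Here $\mathsf S$ is the von Neumann entropy.

Suppose classical variables $\sigma,X_1,X_2,\dots$ are correlated with a system of $q$ qubits. Let $O_j$ be the outcome of a measurement of the system chosen according to $(j,\sigma)$, with each $j$ regarded as a separate experiment. Then
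$$\sum_jI(X_j;\sigma,O_j\mid X_{<j})\le H(\sigma)+q.\tag{3}$$
Indeed, the terms $I(X_j;\sigma\mid X_{<j})$ sum to at most $H(\sigma)$. If $\varrho_j$ is the state given $(\sigma,X_{\le j})$, then $I(X_j;O_j\mid\sigma,X_{<j})\le\mathbb E\,\mathsf S(\varrho_{j-1})-\mathbb E\,\mathsf S(\varrho_j)$, and these differences sum to at most $q$.

**Lemma 12.** *Let $W=U^*\cup V^*$ for disjoint sets of size $w$. Consider random variables $(a_t,s_t)_{t\in W}$ and a random unit vector $\psi\in\big(\bigotimes_{t\in W}\mathbb C^{2^k}\big)\otimes\mathcal H$ on a finite probability space, with $\mathcal H$ finite-dimensional. Suppose the $a_t$ are independent and uniform in $[L]$, and $\sum_tH(a_t,s_t)\le kw$. For $t,t'$ on opposite sides, let $T_{tt'}$ be an operator of norm at most $1$ on factor $t$ that is determined by $(a_t,s_t)$. For an independent uniform pair $(u,v)\in U^*\times V^*$, put*
$$e(a,b)=\mathbb E\big[1-\mathrm{Re}\langle\psi,(T_{uv}\otimes T_{vu})\psi\rangle\ \big|\ a_u=a,\ a_v=b\big].$$
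*Then $e(1,L)\le2L\sum_{a,b\text{ near}}e(a,b)+O(L^3k^{1/2}w^{-1/4})$.*

*Proof.* By the singular value decomposition, an operator of norm at most $1$ is the average of two unitaries. To *measure* the operator, pick one of the two at random, measure in its eigenbasis, and output the eigenvalue. Outcomes have modulus $1$. For operators on different factors, the product of the outcomes has expectation $\langle\psi,(T\otimes T')\psi\rangle$.

Let $J=\lceil\sqrt w\rceil$. Choose $u\in U^*$, $v_1,\dots,v_J\in V^*$, and $j\in[J]$ uniformly and independently, and set $v=v_j$. Measure $T_{tu}$ for every $t\in V^*$, with outcome $\xi_t$. Measure $T_{uv}$, with outcome $\xi_u$. Put $X_i=(a_{v_i},\xi_{v_i})$ and $\omega=(j,u,v_1,\dots,v_j,X_{<j})$. We apply (3) three times.

* Fix $u,v_1,\dots,v_J$. Take factor $u$ as the system, $\sigma=(a_u,s_u)$, and the variables $X_i$. Averaging gives $I(a_u,\xi_u;a_v,\xi_v\mid\omega)\le2k/J$.
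* Fix $j,v_1,\dots,v_j$. Take the factors $v_1,\dots,v_{j-1}$ as the system, $\sigma=(a_{v_i},s_{v_i})_{i<j}$, and the variables $(a_t)_{t\in U^*}$. The measurement for $t$ is the one that yields $X_{<j}$ when $u=t$. The levels are independent, so dropping the conditioning in (3) can only decrease its terms. Averaging gives $I(a_u;\omega)\le2Jk/w$.
* Fix $j,u,v_1,\dots,v_{j-1}$. The same system with the variables $(a_t)_{t\in V^*}$ gives $I(a_v;\omega)\le2Jk/w$.

Now consider a second experiment. Draw $\omega$. For every $a$, draw $\zeta_a$ from the law of $\xi_u$ given $\omega$ and $a_u=a$. Independently, for every $b$, draw $\zeta'_b$ from the law of $\xi_v$ given $\omega$ and $a_v=b$. Use the value $1$ if the condition has probability zero. Finally draw $a,b$ uniformly and independently.

The divergence of $(\omega,a_u,a_v,\xi_u,\xi_v)$ from $(\omega,a,b,\zeta_a,\zeta'_b)$ equals the sum of the three information terms, which is $O(k/\sqrt w)$. Let
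$$e'(a,b)=1-\mathrm{Re}\,\mathbb E\,\zeta_a\zeta'_b=\tfrac12\,\mathbb E\,\big|\zeta_a-\overline{\zeta'_b}\big|^2 .$$
Pinsker's inequality gives $\sum_{a,b}|e(a,b)-e'(a,b)|=O(L^2k^{1/2}w^{-1/4})$.

The sequence $\zeta_1,\overline{\zeta'_2},\zeta_2,\overline{\zeta'_3},\dots,\zeta_{L-1},\overline{\zeta'_L}$ has fewer than $2L$ steps, and they correspond to distinct near pairs. By Cauchy–Schwarz, $e'(1,L)\le2L\sum_{a,b\text{ near}}e'(a,b)$. ∎

*Proof of Proposition 3.* For an integer $\alpha\ge1$, let $\chi_\alpha$ be the unit vector whose first $\alpha$ entries are $\alpha^{-1/2}$. Then $\langle\chi_\alpha,\chi_{\alpha'}\rangle^2=1-\delta(\alpha,\alpha')$. Define the unit vector
$$\psi=\sum_{Y_W}\sqrt{\Pr\nolimits_\mu[Y_W\mid\Theta,x_0=0]}\ \ |Y_W\rangle\otimes\chi_{\alpha(Y_W)},$$
where the sum is over values of positive probability.

For a bipartite graph $S$, let $A(S)$ be its normalized adjacency matrix, with entry $(\deg y\cdot\deg z)^{-1/2}$ at each edge $(y,z)$. It has norm at most $1$. Put $T_{tt'}=A(S_t^{t'})A(S_t)^{\mathsf T}$.

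Condition on $x_0=0$ and on all of $\Gamma$ except the levels. Then $T_{tt'}$ is determined by $(a_t,s_t)$, the levels are independent and uniform, and $\sum_{t\in W}H(a_t,s_t)\le2w\log L+cw\le kw$. So Lemma 12 applies. We average its conclusion over the conditioning, and keep the notation $e(a,b)$ for the averages. Expanding the inner product gives
$$1-e(a,b)=\sum_{\Xi,y,z,y'}\sqrt{\Phi\,\Psi}\ \rho,\tag{4}$$
where $\rho=\sqrt{1-\delta(\alpha(y),\alpha(y'))}$ and
$$\Phi=\mu_0(\Xi,y)\lambda_0(z|y)\lambda_1(y'|z),\qquad\Psi=\mu_0(\Xi,y')\lambda_1(z|y')\lambda_0(y|z).$$
Both measures have mass at most $1$. Also put
$$G_0=\mu_0(\Xi,y,z)\lambda_1(y'|z),\qquad G_1=\mu_1(\Xi,y',z)\lambda_0(y|z).$$
For all $a,b$, Lemma 11 shows that $\Phi\approx G_0$ and that $G_0$ has mass at least $1-\varepsilon_{ab}$. On the support of $G_0$, (2) gives
$$G_0=\gamma\,\alpha(y)/d_1(z),\qquad G_1=\gamma\,\alpha(y')/d_0(z).\tag{5}$$

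*Near levels.* By Lemma 11,
$$G_0\approx\mu_0(\Xi,z)\lambda_0(y|z)\lambda_1(y'|z)\approx\mu_1(\Xi,z)\lambda_0(y|z)\lambda_1(y'|z)\approx G_1$$
and
$$G_1\approx\mu_1(\Xi,y')\lambda_1(z|y')\lambda_0(y|z)\approx\Psi .$$
By (5), $1-\rho\le\delta(\alpha(y),\alpha(y'))\le\delta(G_0,G_1)+\delta(d_0(z),d_1(z))$. Since $G_0\,\delta(G_0,G_1)\le|G_0-G_1|$, we get $\sum G_0\rho\ge1-O(\varepsilon_{ab})$. Moreover, $\sqrt{\Phi\Psi}\ge G_0-|\Phi-G_0|-|\Psi-G_0|$. So (4) yields $e(a,b)=O(\varepsilon_{ab})$.

*The shortcut.* Lemma 12 now gives $e(1,L)=O(L^3\varepsilon)$. Take $(a,b)=(1,L)$. By (4) and Cauchy–Schwarz, $\sum\Phi\rho^2\ge(1-e(1,L))^2$. Hence the numbers $\eta(\Xi,z)=\sum_{y,y'}G_0\rho^2$ sum to at least $1-O(L^3\varepsilon)$.

Clearly $\eta(\Xi,z)\le\mu_0(\Xi,z)$. Since $\alpha(y)\rho^2\le\alpha(y')$, (2) and (5) also give $d_1(z)\,\eta(\Xi,z)\le d_0(z)\,\mu_1(\Xi,z)$. Therefore
$$\min\{\mu_0(\Xi,z),\mu_1(\Xi,z)\}\ge\eta(\Xi,z)-\delta(d_0(z),d_1(z))\,\mu_0(\Xi,z).$$
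Sum this and use item 3 of Lemma 11. The laws of $\Xi$ under $\mu_0^{1L}$ and $\mu_1^{1L}$ are at total variation distance $O(L^3\varepsilon)=O(C_0^{-1/2})$, which is at most $1/100$ for large $C_0$. The variable $\Xi$ determines whether a recorded message passes between $u$ and $v$, and under $\mu_0^{1L}$ this never happens. ∎

### 4.5 Putting Everything Together

*Proof of Theorem 2.* Let
$$g=\lfloor D/8\rfloor,\quad L=\lceil40\tau\rceil+1,\quad w=\lfloor n/(4gL)\rfloor,\quad Q=\lfloor8M/g\rfloor+1,\quad T=\lfloor\tau D\rfloor .$$
If $w<2$, then $n=O(\tau D)$ and the claimed bound is trivial. So assume $w\ge2$.

Arrange $2g$ independent gadgets from $\mu_1^{1L}$, with disjoint ID sets, in a ring. Join $h_L$ of each gadget to $h_1$ of the next. Attach leaves to one hub to reach $n$ nodes. Thanks to the shortcuts, the diameter is at most $2L+4g\le D$.

Let $f$ and $f^*$ be two opposite joining edges. Assign distinct weights as a function of the IDs, so that the other edges of the hub cycle are lightest, $f$ and $f^*$ come next, and all remaining edges are heavier. An input bit decides whether the weight of $f^*$ is just below or just above that of $f$. The MST contains $f$ only in the second case. For broadcast, give the bit to an endpoint of $f^*$. In both problems, the output at an endpoint of $f$ depends on a bit that is initially known only at $f^*$.

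Suppose $w\ge Cc^2L^{24}$. Run the algorithm for both values of the bit, with the same graph and random bits. Both runs are correct within $T$ rounds and $M$ messages with probability at least $1/3$. By Proposition 3, the expected number of (gadget, run) pairs with a recorded message on the shortcut is at most $4g/100$. This number exceeds $g/4$ with probability at most $0.16$. Fix an outcome in which both runs succeed and it is at most $g/4$.

A message is recorded in at most one gadget. So at most $2M/Q\le g/4$ (gadget, run) pairs reach $Q$ messages, and in the others every message of an inner node is recorded. Thus at most $g/2$ shortcuts carry a message in either run.

Let $G'$ be the network without the unused shortcuts. Each arc between $f$ and $f^*$ contains at least $g/2$ gadgets in which every edge of $G'$ joins near levels. The distance between $f$ and $f^*$ in $G'$ is therefore at least $(g/2)(L-1)>\tau D$. All messages of both runs travel in $G'$. By induction on $r$, a node at distance more than $r$ from $f^*$ in $G'$ has the same state in both runs after $r$ rounds. The endpoints of $f$ then give the same output in both runs, a contradiction.

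Hence $w<Cc^2L^{24}$, that is, $L+Q/w=\Omega(\sqrt w/(L^{12}\log n))$. Multiply by $gw$. Since $gwL+gQ=O(n+M)$ and $w\ge n/(8gL)$,
$$M+n=\Omega\Big(\frac{g\,w^{3/2}}{L^{12}\log n}\Big)=\Omega\Big(\frac{n^{3/2}}{\tau^{14}\sqrt D\,\log n}\Big).\qquad∎$$

## 5 Conclusions

In the $KT_1$ CONGEST model, time-optimal MST construction needs $\tilde\Omega(n^{5/4})$ messages and can be done with $\tilde O(n^{1.49})$. The exact exponent remains open. Any improvement of the exponent $0.92$ in Lemma 1 would improve the algorithm, so the best advice length in that lemma is a concrete next question. We have not tried to optimize the dependence on $\tau$ in Theorem 2, and the best running time achievable with $\tilde O(n)$ messages is also not determined here.
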